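# Iterated Belief Revision, Prediction, and the Uniformity of Nature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly showed that several iterated belief revision operators suffer from *inductive amnesia*: they can be set up to predict the future or to remember the past, but not always to do both. This paper asks whether a rational operator can be worse off than that, by being unable to predict the future however much it is allowed to forget. If rationality includes the Darwiche–Pearl postulates, the answer is no. For each solvable prediction problem there is a single initial epistemic state, expressing a principle of the uniformity of nature, from which *every* such operator eventually predicts correctly. This includes the minimal operator, which had been claimed to be an exception. The postulates responsible are determined exactly: C1 and C2 when three or more outcomes are conceivable, and C1, C2 and C4 when there are two. The minimal operator pays for its success with arbitrarily large errors about the past.

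## 0.1 Introduction

An agent who revises her beliefs on the successive outcomes of an experiment is using an inductive method, and one may ask how reliable that method is. The classical reliable method ranks the possible data streams, discards those that have been refuted, and conjectures the best survivor (Putnam 1963; Gold 1967). Operators designed for minimal change do not discard refuted worlds. They keep them close to the current beliefs, where they can obstruct the truth.

Kelly (2001) analyzed the consequences for six kinds of operator. Some are *restrictive*: from no initial state do they solve certain solvable problems. He found that the failure usually takes a special form, which he called *inductive amnesia*. The operator can remember the past from one initial state and eventually predict the future from another, although no state secures both. His positive arguments proceed largely operator by operator, and they depend on refuted worlds being pushed out of the way. He reported one exception. The minimal operator, which is Boutilier's (1993) natural revision, was said to be incomplete even for prediction alone (Kelly 2001, proposition 15.2).

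Later work has mostly concerned finding the whole truth. Baltag, Gierasimczuk and Smets (2019) show, in a more general model of observation, that conditioning and lexicographic revision are universal learners and that minimal revision is not. Baccini, Christoff, Gierasimczuk and Verbrugge (2025) show that minimal revision, started with all worlds tied, learns every problem in which the truth can be found with certainty. Schwind, Everaere and Konieczny (2026) prove convergence for a class of improvement operators given sufficiently many correct inputs. None of these results explains why restrictiveness should take the form of amnesia. *Can the postulates of iterated revision permit an operator that is unable to predict?*

This paper shows that the postulates of Darwiche and Pearl (1997) do not. For each solvable prediction problem, one initial state works for all operators satisfying them. So every restrictive operator of this kind is amnestic, and the reported exception is not one. The result is unexpected because the postulates never require a refuted world to be moved far from the bottom of the ranking, and two well-placed refuted worlds can keep all others from ever being believed.

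The initial state says that a law which holds throughout a trial period holds ever after. The actual data stream may well violate this principle. The agent can nevertheless retain it by coming to believe that the trial was not really passed. The postulates ensure that worlds in which it was not passed remain plausible enough to be recalled when her predictions fail.

The analysis also determines which of the four postulates are needed. One of them is C2, which has often been challenged on intuitive grounds (Konieczny and Pino Pérez 2000; Stalnaker 2009). Finally, it is shown that for the minimal operator the falsification of the past cannot be avoided.

## 0.2 Epistemic States and Revision Postulates

Let $\Sigma$ be the set of conceivable outcomes, either $\omega$ or $\{0,\dots,k-1\}$ with $k\ge 2$. Kelly takes $\Sigma=\omega$. A *world*, or *data stream*, is an element of $U=\Sigma^\omega$. The proposition that outcome $a$ occurs at position $n$ is

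$$[n,a]=\{w\in U: w(n)=a\}.$$

Intervals of positions are always written in the half-open form $[m,n)$. Two worlds are *finite variants* if they differ at only finitely many positions.

Following Spohn (1988) and Kelly, an *epistemic state* is a partial, ordinal-valued function $r$ on $U$, lower values being more plausible. Its *levels* are the nonempty sets $r^{-1}(\alpha)$. Its *belief state* is $b(r)=r^{-1}(0)$. Let $\min(r,E)$ be the set of most plausible members of $E\cap\mathrm{dom}(r)$. An *operator* $*$ takes a state $r$ and a proposition $E$ to a state $r*E$. The first definition gives the usual semantic form of the theory of Alchourrón, Gärdenfors and Makinson (1985).

**Definition 1 (AGM operator)** *An operator is AGM just in case it preserves the domain of the state and $b(r*E)=\min(r,E)$ whenever $E$ meets $\mathrm{dom}(r)$.*

**Definition 2 (the Darwiche–Pearl postulates)** *The following are required for all $r$, all $E$ meeting $\mathrm{dom}(r)$, and all $v,w\in\mathrm{dom}(r)$, where $r'=r*E$.*

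- **C1.** *If $v,w\in E$, then $r(v)\le r(w)\Leftrightarrow r'(v)\le r'(w)$.*
- **C2.** *If $v,w\notin E$, then $r(v)\le r(w)\Leftrightarrow r'(v)\le r'(w)$.*
- **C3.** *If $v\in E$ and $w\notin E$, then $r(v)<r(w)\Rightarrow r'(v)<r'(w)$.*
- **C4.** *If $v\in E$ and $w\notin E$, then $r(v)\le r(w)\Rightarrow r'(v)\le r'(w)$.*

*An operator is* even-handed *just in case it satisfies the left-to-right halves of C1 and C2.*

**Definition 3 (the minimal operator)** *For $w\in\mathrm{dom}(r)$,*

$$(r*_M E)(w)=\begin{cases}0 & \text{if } w\in\min(r,E),\\ r(w)+1 & \text{otherwise.}\end{cases}$$

The minimal operator is AGM and satisfies C1–C4. So does the restrained revision of Booth and Meyer (2006). Kelly's lexicographic, Jeffrey, ratchet and "all to $\alpha$" operators are AGM and even-handed for every $\alpha>0$, since each applies one nondecreasing function to the ranks inside $E$ and another to the ranks outside it.

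## 0.3 Prediction, Memory, and Completeness

An *agent* is a pair $(r,*)$. On data stream $e$ she passes through the states

$$r_0=r,\qquad r_{n+1}=r_n*[n,e(n)].$$

Write $B_n=b(r_n)$, and write $v\le_n w$ for $r_n(v)\le r_n(w)$. She *retracts at $n$* if $B_{n+1}\not\subseteq B_n$. She is *convinced of* a stream $g$ at stage $n$ if $B_n$ is nonempty and all its members agree with $g$ from position $n$ on.

**Definition 4 (Kelly's success criteria)** *Let $K\subseteq U$. An agent*

1. projects *$K$ just in case, on each $e\in K$, she is convinced of $e$ at all but finitely many stages;*
2. remembers *$K$ just in case, on each $e\in K$ and for each $n$, $B_n$ is nonempty and all its members agree with $e$ before $n$;*
3. identifies *$K$ just in case, on each $e\in K$, $B_n=\{e\}$ for all but finitely many $n$.*

A set $K$ can be projected by some inductive method if and only if it is countable, and likewise for identification (Kelly 2001, proposition 2). So $*$ is a *complete projector* if for each countable $K$ there is an $r$ such that $(r,*)$ projects $K$. Completeness for memory and for identification are defined in the same way. An operator is *restrictive* if it is not complete for identification. It is *amnestic* if it is restrictive but complete for both memory and projection.

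The following consequence of definition 1 will be used throughout.

**Accretion.** If some member of $B_n$ agrees with $e$ on $[n,m)$, then $B_m$ consists of exactly those members of $B_n$ that do.

## 0.4 The Uniformity Principle

It helps to see first why the minimal operator looks hopeless. Suppose that the agent believes $0^\infty$, sees a 1, and comes to believe $1^\infty$. These two worlds now occupy the two lowest levels. One of them fits any binary datum, so she will never believe anything else. In particular, she will never notice that the data have begun to alternate. A successful initial state must prevent such traps for every finite collection of former conjectures.

Let $K$ be countable and nonempty. Choose one representative from each class of finite variants that meets $K$, and call the representatives *laws*. Write the set of laws as the union of nonempty finite sets $\Lambda_0\subseteq\Lambda_1\subseteq\cdots$. Distinct laws differ infinitely often. So we may choose $0=t_0<t_1<\cdots$ such that any two members of $\Lambda_j$ differ in at least **two** positions of

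$$I_j=[t_j,t_{j+1}).$$

**Definition 5 (trials and lapses)** *Law $g$* passes trial $j$ *in world $w$ just in case $g\in\Lambda_j$ and $w$ agrees with $g$ on $I_j$. World $w$ has a* lapse *at $j\ge1$ just in case some law passes trial $j-1$ but not trial $j$ in $w$. Let $\ell(w)\le\omega$ be the number of lapses of $w$, and let*

$$S=\{w\in U:\ell(w)=0\}.$$

At most one law passes a given trial in a given world. The proposition $S$ says that a law which passes one trial passes all later ones. It yields two initial states, each with belief state $S$.

The *dogmatic* state $\ell|S$ has domain $S$ and ties all its worlds at zero. The *open-minded* state $\ell$ has domain $U$ and ranks worlds by how often they violate the principle. The latter is a relative of Kelly's ranking by "grue distance", which counts switches between a binary stream and its complement.

For example, let the laws be $0^\infty$, $1^\infty$, $(01)^\infty$ and $(10)^\infty$, all in $\Lambda_0$. Let $\Sigma=\{0,1\}$ and $t_j=4j$. Figure 1 follows the agent $(\ell|S,*_M)$.

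| data so far | belief state |
|---|---|
| 000 | the worlds in $S$ beginning 000 |
| 0000 | $\{0^\infty\}$ |
| 0000 1 | the worlds in $S$ beginning 0001 1 |
| 0000 1111 | $\{0001\,1^\infty\}$ |
| 0000 1111 0 | the worlds in $S$ beginning 0001 1110 0 |
| 0000 1111 0101 | $\{0001\,1110\,(01)^\infty\}$ |

*Figure 1: Prediction by minimal revision*

Whenever she adopts a law, the worlds in which it narrowly failed its trial are left just above her beliefs. They separate the new conjecture from the old ones, and they are compatible with any outcome of the next trial. An arbitrary operator need not leave these particular worlds in place. The work of the proof is to show that suitable substitutes always exist.

## 0.5 The Main Result

**Proposition 1 (projection theorem)** *Let $K$, $\ell$ and $S$ be as above. Let $*$ be an AGM operator, and if $|\Sigma|=2$ assume that it satisfies C4.*

1. *If $*$ is even-handed, then $(\ell|S,*)$ projects $K$.*
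2. *If $*$ satisfies C1 and C2, then $(\ell,*)$ projects $K$.*

*In both cases the agent retracts at most $\ell(e)$ times on each $e\in U$.*

Proof: In Appendix I. ⊣

The initial states do not depend on the operator. Part 2 shows that no world need be excluded from consideration.

The retraction bound can be optimal. Let $G^n$ be the set of streams obtained from $0^\infty$ by at most $n$ reversals of all the bits from some position on. This is level $n$ of Kelly's grue hierarchy over $0^\infty$. Take the laws $0^\infty$ and $1^\infty$, with $t_j=2j$. A lapse at $j$ requires a reversal in $I_j$, so all these operators project $G^n$ with at most $n$ retractions. No method does better, since one can wait until it is convinced before making each reversal.

**Proposition 2 (restrictiveness is amnesia)** *Let $*$ be an even-handed AGM operator, satisfying C4 if $|\Sigma|=2$. Then $*$ is complete for projection and for memory. Hence it is restrictive if and only if it is amnestic.*

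Proof: Projection is proposition 1. For memory, start with all of $U$ at level zero and apply accretion. ⊣

In particular, $*_M$ is a complete projector. This corrects the contrary clause of Kelly's proposition 15.2. The three results cited in its proof (his propositions 10, 18 and 20) are all positive, and are unaffected.

Say that a set of postulates *guarantees projection* if every AGM operator satisfying them is a complete projector. Let $P$ be the countable set of binary streams that are finite variants of $0^\infty$, $1^\infty$, $(01)^\infty$ or $(10)^\infty$.

**Proposition 3 (classification of the postulates)** *Let $X\subseteq\{\mathrm{C1},\mathrm{C2},\mathrm{C3},\mathrm{C4}\}$.*

1. *If $|\Sigma|\ge3$, then $X$ guarantees projection just in case it contains C1 and C2.*
2. *If $|\Sigma|=2$, then $X$ guarantees projection just in case it contains C1, C2 and C4.*

*In each negative case, some AGM operator satisfying $X$ fails to project $P$ from every initial state.*

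Proof: Sufficiency is proposition 1. Necessity is proved in Appendix II. ⊣

| postulates assumed | two outcomes | three or more outcomes |
|---|---|---|
| C1, C2, C4 | yes | yes |
| C1, C2 | no | yes |
| C1, C2, C3 | no | yes |
| C1, C3, C4 | no | no |
| C2, C3, C4 | no | no |

*Figure 2: Which postulates guarantee projection*

One might have expected C3 and C4 to matter most, since they protect worlds that fit the datum against worlds that do not. In Kelly's setting both are dispensable. The reason is that, with three outcomes, there are two ways of being wrong about a datum, and an even-handed operator treats them alike. The third outcome need only be conceivable. It need never occur in the data.

## 0.6 The Price of Minimal Change

The agent in figure 1 suspends judgment among infinitely many worlds after each surprise, and she ends up with false beliefs about what she saw. Both features are unavoidable for the minimal operator.

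**Proposition 4 (infinite ties are necessary)** *If every level of $r$ is finite, then $(r,*_M)$ does not project the set of eventually periodic binary streams.*

Proof: In Appendix III. ⊣

So Kelly's negative claim is correct for states that enumerate worlds one at a time, which are the states he uses to prove the Jeffrey and ratchet operators complete for projection.

If an AGM agent projects $e$, her belief state is eventually constant, by accretion. Call its final value $B_\infty(e)$. If $e\in B_\infty(e)$, she has at worst forgotten some data. This is achievable on $G^1$. Put $0^\infty$ at level zero and every $0^a1^\infty$ at level one. On $0^a1^\infty$, the minimal operator then settles on $\{0^k1^\infty:k\le a\}$. With one more reversal, there is no bound on how wrong she must be.

**Proposition 5 (false memories are necessary)** *Suppose that $(r,*_M)$ projects $G^2$. Then for each $c\in\omega$ there is an $e\in G^2$ such that every world in $B_\infty(e)$ differs from $e$ at more than $c$ positions.*

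Proof: In Appendix III. ⊣

Since her predictions are by then correct, all these errors concern outcomes she has already observed.

## 0.7 Dropping Well-ordering

The proof of proposition 1 uses no ordinal arithmetic. It needs only a sequence of total preorders $\le_n$, each with a nonempty lowest level, whose consecutive terms are related as the postulates require. So the theorem also covers operators whose outputs are not well-ordered, operators that consult the history of inquiry, and agents who change operators at every stage. The negative results are asserted only for ordinal-valued states.

## 0.8 Conclusion

The Darwiche–Pearl postulates were proposed to preserve conditional beliefs, and Kelly's examples show that they do not guarantee the ability to find the whole truth. They do guarantee the ability to predict, from an initial state that is the same for every operator. This explains why the restrictiveness of such operators always appears as amnesia. It also gives a reliabilist argument for C1 and C2: if either is dropped, the remaining postulates admit an operator that cannot learn to extrapolate the patterns of period two.

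The initial states constructed here exploit the fixed order in which the data arrive. Whether a similar theorem holds for arbitrary orders of presentation is left open.

## 0.9 Bibliography

C. Alchourrón, P. Gärdenfors and D. Makinson (1985) "On the Logic of Theory Change: Partial Meet Contraction and Revision Functions", *Journal of Symbolic Logic* 50: 510–530.

E. Baccini, Z. Christoff, N. Gierasimczuk and R. Verbrugge (2025) "Who is Afraid of Minimal Revision?", arXiv:2511.22386.

A. Baltag, N. Gierasimczuk and S. Smets (2019) "Truth-Tracking by Belief Revision", *Studia Logica* 107: 917–947.

R. Booth and T. Meyer (2006) "Admissible and Restrained Revision", *Journal of Artificial Intelligence Research* 26: 127–151.

C. Boutilier (1993) "Revision Sequences and Nested Conditionals", *Proceedings of IJCAI-93*, pp. 519–525.

A. Darwiche and J. Pearl (1997) "On the Logic of Iterated Belief Revision", *Artificial Intelligence* 89: 1–29.

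E. M. Gold (1967) "Language Identification in the Limit", *Information and Control* 10: 447–474.

K. T. Kelly (2001) "Iterated Belief Revision, Reliability, and Inductive Amnesia", manuscript of September 24, 2001, whose numbering is used here. A version appeared in *Erkenntnis* 50 (1999).

S. Konieczny and R. Pino Pérez (2000) "A Framework for Iterated Revision", *Journal of Applied Non-Classical Logics* 10: 339–367.

H. Putnam (1963) "'Degree of Confirmation' and Inductive Logic", in *The Philosophy of Rudolf Carnap*, ed. P. A. Schilpp, La Salle: Open Court.

N. Schwind, P. Everaere and S. Konieczny (2026) "Truth-Tracking by Iterated Belief Change", *Proceedings of KR 2026*.

W. Spohn (1988) "Ordinal Conditional Functions: A Dynamic Theory of Epistemic States", in *Causation in Decision, Belief Change, and Statistics, II*, ed. W. Harper and B. Skyrms, Dordrecht: Kluwer.

R. Stalnaker (2009) "Iterated Belief Revision", *Erkenntnis* 70: 189–209.

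## 0.10 Appendix I: Proof of the Projection Theorem

Fix an agent as in either part of proposition 1, and fix any data stream $e\in U$. Let $D$ be the domain of her state, so $D=S$ or $D=U$. In both cases the operator is even-handed. Say that $w$ *errs* at $p$ if $w(p)\ne e(p)$.

A *word* on $I_j$ is an element of $\Sigma^{I_j}$. It is *lawful* if it is the restriction of a member of $\Lambda_j$, and *lawless* otherwise. By the choice of $I_j$:

**(i)** Of two words that differ at exactly one position, at least one is lawless.

**Definition 6 (shadowing)** *If $|\Sigma|\ge3$, then $v$* shadows *$w$ at $p$ just in case both or neither err at $p$. If $|\Sigma|=2$, then $v$* shadows *$w$ at $p$ just in case $v$ errs at $p$ only if $w$ does.*

Worlds that agree at $p$ shadow each other there. Even-handedness, together with C4 in the binary case, yields:

**(ii)** If $v\le_p w$ and $v$ shadows $w$ at $p$, then $v\le_{p+1}w$.

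We also have:

**(iii)** If $w$ errs at $p$, there is an outcome $a\ne w(p)$ such that every world with value $a$ at $p$ shadows $w$ at $p$.

Indeed, take $a=e(p)$ in the binary case, and any $a\notin\{w(p),e(p)\}$ otherwise.

**Definition 7 (free and screened worlds)** *World $v$ is* free at $j$ *just in case $j=0$ or no law passes both trial $j-1$ and trial $j$ in $v$. World $w\in D$ is* screened at $j$ by $v$ *just in case $v\in D$, $v$ is free at $j$, and $v\le_{t_j}w$. It is* screened at $j$ *just in case there is such a $v$.*

Let $v$ be free at $j$ and let $x$ be a word on $I_j$. Let $g$ be the member of $\Lambda_j$ extending $x$ if $x$ is lawful, and a fixed member of $\Lambda_0$ otherwise. Define $v[x]$ to agree with $v$ before $t_j$, with $x$ on $I_j$, and with $g$ thereafter.

The world $v[x]$ has the same lapses as $v$ before $j$, and has none after $j$. If it has a lapse at $j$, then some law passes trial $j-1$ in $v$. In that case $v$, being free at $j$, has a lapse at $j$ too. Hence $\ell(v[x])\le\ell(v)$. Since the two worlds agree before $t_j$, statement (ii) gives:

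**(iv)** If $v\in D$ is free at $j$, then $v[x]\in D$ and $v[x]\le_{t_j}v$. If $x$ is lawless, then $v[x]$ is free at $j+1$.

Every word on $I_j$ occurs in a member of $S$: precede it by lawless words and continue it as above. So every datum meets $D$. Consequently each $B_n$ is nonempty and is the lowest level of $r_n$, and no member of $B_{n+1}$ errs at $n$.

**Proposition 6 (screening lemma)** *For each $j$:*

1. *If some member of $D$ is unscreened at $j$, then $j\ge1$, some law $h$ passes trial $j-1$ in $e$, and every member of $D$ unscreened at $j$ agrees with $h$ on $I_j$.*
2. *Every $w\in D$ that errs somewhere in $I_j$ is screened at $j+1$.*

Proof: By induction on $j$.

Proof of (1). Let $w$ be unscreened at $j$. A free world screens itself, so $j\ge1$ and some law $h$ passes trials $j-1$ and $j$ in $w$. By (2) for $j-1$, the world $w$ agrees with $e$ on $I_{j-1}$. So $h$ is the unique law passing trial $j-1$ in $e$, and does not depend on $w$.

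Proof of (2). Let $w$ err in $I_j$.

*Case I: $w$ is screened at $j$, say by $v$.* Let $x$ be the restriction of $w$ to $I_j$. Obtain $x'$ from $x$ by changing the value at one position where $w$ errs, as in (iii). By (i), some $y\in\{x,x'\}$ is lawless. By (iv), $v[y]$ is free at $j+1$ and

$$v[y]\le_{t_j}v\le_{t_j}w.$$

Moreover $v[y]$ shadows $w$ throughout $I_j$. So $v[y]\le_{t_{j+1}}w$, by (ii).

*Case II: $w$ is unscreened at $j$.* Let $h$ be as in (1), so that $w$ agrees with $h$ on $I_j$. Let $m$ be the first position in $I_j$ at which $h$ errs, and choose $u\in B_{m+1}$. Then $u(m)=e(m)\ne h(m)$. So by (1), $u$ is screened at $j$, say by $v$.

Let $x$ agree with $u$ on $[t_j,m+1)$ and with $h$ on the rest of $I_j$. If $x$ is lawless, put $y=x$. Otherwise $x$ and the restriction of $h$ to $I_j$ are lawful words that differ at $m$. They must then differ at a second position $p$, and $p<m$ by the definition of $x$. By the choice of $m$, we have $u(p)\ne h(p)=e(p)$. Obtain $y$ by changing $x$ at $p$, using (iii) for $u$. By (i), $y$ is lawless.

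In either event, (iv) shows that $v[y]$ is free at $j+1$ and that $v[y]\le_{t_j}u$. Since $v[y]$ shadows $u$ throughout $[t_j,m+1)$, and $u\in B_{m+1}$,

$$v[y]\le_{m+1}u\le_{m+1}w.$$

On the rest of $I_j$, the world $v[y]$ agrees with $w$. So $v[y]\le_{t_{j+1}}w$, by (ii). ⊣

**Proof of proposition 1.** We first bound the retractions, using the following claim.

**(v)** If $t_j\le n\le t_{j+1}$ and $B_n$ contains a world screened at $j$, then there is no retraction in $[n,t_{j+1})$.

Suppose that $u\in B_n$ is screened at $j$ by $v$. Let $x$ agree with $u$ on $[t_j,n)$ and with $e$ on $[n,t_{j+1})$. By (iv) and (ii), $v[x]\le_n u$, so $v[x]\in B_n$. Accretion now yields (v).

Suppose there is a retraction in $I_j$. By (v), all members of $B_{t_j}$ are unscreened at $j$. By proposition 6.1, they agree on $I_j$ with a law $h$ that passes trial $j-1$ in $e$. By accretion, $h$ must err in $I_j$, and the first retraction in $I_j$ occurs at its first error $m$ there. So $e$ has a lapse at $j$. Every member of $B_{m+1}$ differs from $h$ at $m$, and is therefore screened at $j$. By (v), there is no further retraction in $I_j$. Hence there are at most $\ell(e)$ retractions altogether.

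Now let $e\in K$, and let $g$ be the law of which $e$ is a finite variant. Then $g$ passes all but finitely many trials in $e$, so $\ell(e)$ is finite. Choose $j$ so large that $g\in\Lambda_j$, that $e$ agrees with $g$ from $t_j$ on, and that there are no retractions from $t_j$ on.

Let $n\ge t_{j+1}$ and $w\in B_n$. For each $p\in[t_j,n)$ we have $w\in B_{p+1}$, so $w(p)=e(p)=g(p)$. In particular, $g$ passes trial $j$ in $w$. Suppose for reductio that $w$ differs from $g$ at some position from $n$ on. Then $w$ has a lapse after $j$.

In part 1 this contradicts $w\in S$.

In part 2, let $w'$ agree with $w$ before $n$ and with $g$ from $n$ on. Then $w'$ has the same lapses as $w$ up to $j$, and none after $j$. So $\ell(w')<\ell(w)$. The two worlds agree before $n$, so C1 and C2 give $r_n(w')<r_n(w)$. This contradicts $w\in B_n$.

So the agent is convinced of $e$ at every stage $n\ge t_{j+1}$. ⊣

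## 0.11 Appendix II: Necessity of the Postulates

We construct AGM operators $*_1$, $*_2$ and, for $|\Sigma|=2$, $*_4$. The operator $*_i$ satisfies the three postulates other than C$i$, and projects $P$ from no initial state. This completes the proof of proposition 3.

Each operator acts as $*_M$ unless the input is a datum $E=[n,a]$, with $a\in\{0,1\}$, that meets the domain. On such a datum it puts $\min(r,E)$ at level zero. It arranges the remaining worlds above that level according to a *key*, which is a pair of ordinals. Keys are compared lexicographically, and equal keys give ties. The keys are well-ordered, so this defines an epistemic state.

A subset of the domain is a *lower set* if each of its members is strictly more plausible than each world of the domain outside it. A lower set that meets the datum includes the next belief state. A world is *settled at $n$* if it is constantly 0 or constantly 1 from $n$ on.

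If an AGM agent projects both $0^\infty$ and $1^\infty$, her domain contains worlds $z_0$ and $z_1$ that are constantly 0 and constantly 1, respectively, from some position $N_0$ on. From then on every binary datum meets the domain. All stages chosen in this appendix and the next are understood to exceed $N_0$.

In each argument below, suppose for reductio that $(r,*_i)$ projects $P$. Then after any finite binary sequence we can feed the agent one of the four periodic streams until she is convinced of it.

**The operator $*_1$.** On datum $E=[n,a]$, let $d(w)=0$ if $w$ is constantly $a$ from $n$ on, and let $d(w)=1$ otherwise. The key is $(d(w),r(w))$. All worlds outside $E$ have $d=1$, so C2, C3 and C4 hold.

If $F$ is a lower set meeting $E$, then after revision $F$ together with the worlds having $d=0$ is a lower set. Feed $(01)^\infty$ until the agent is convinced of it, and let $F$ be her belief state. Feed two more terms of that stream, enlarging $F$ each time as just described. Now $F$ contains $z_0$ and $z_1$.

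Continue to enlarge $F$ in the same way on any further binary data. It always meets the datum, so it includes all later belief states. Its members are all eventually constant or finite variants of $(01)^\infty$. So the agent fails when the data agree with $(10)^\infty$ from this point on. ⊣

**The operator $*_2$.** On datum $E=[n,a]$, let $d(w)=0$ if $w\in E$ or $w$ is settled at $n$, and let $d(w)=1$ otherwise. The key is $(d(w),r(w))$. All worlds in $E$ have $d=0$, so C1, C3 and C4 hold.

Feed 0s until the agent is convinced of $0^\infty$, at stage $n$. Then feed 1s until she is convinced of $1^\infty$, at stage $m$. Define

$$F_n=B_n,\qquad F_{k+1}=B_{k+1}\cup\{w\in F_k: d(w)=0\text{ on the datum at }k\}.$$

By induction, $F_k$ is a lower set at stage $k$ and includes $B_n$.

Also by induction, every member of $F_k-B_k$ is settled at $k$. For let $w\in F_{k+1}-B_{k+1}$. If $w\notin B_k$, the induction hypothesis applies. If $w\in B_k$, then $w$ does not satisfy the datum, since otherwise it would be in $B_{k+1}$. So $d(w)=0$ implies that $w$ is settled.

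Thus $F_m$ consists of settled worlds, and both constant values occur among them. On further binary data it always meets the datum and all its members have $d=0$. So it remains a lower set and includes all later belief states. The agent fails when the data alternate from $m$ on. ⊣

**The operator $*_4$.** Let $\Sigma=\{0,1\}$, and fix an enumeration of the eventually 0 streams. For each level $L$ containing such a stream, let $z_L$ be the first one in $L$. On datum $[n,a]$, for $w$ in level $L$, let $d(w)=1$ if $z_L$ exists and $w(n)\ne z_L(n)$. Otherwise let $d(w)=0$. The key is $(r(w),d(w))$.

Outside $\min(r,E)$, strict comparisons are preserved. Two tied worlds on the same side of $E$ have the same value at $n$, so they remain tied. Hence C1, C2 and C3 hold. Two further facts are immediate. A lower set that meets the datum remains a lower set. And a world with finitely many levels below it still has finitely many after revision.

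Feed 0s until the agent is convinced of $0^\infty$. Then feed 1s until she is convinced of $1^\infty$, at stage $n$. Let $L_0=B_n,L_1,\dots$ be the lowest levels at stage $n$, in order. Some eventually 0 world was formerly believed, so it has finitely many levels below it. Hence there is a least $k$ such that

$$F=L_0\cup\dots\cup L_k$$

meets $[m,0]$ for all but finitely many $m$. Clearly $k\ge1$. By minimality, $F'=F-L_k$ misses $[m,0]$ for infinitely many $m$.

If we feed sufficiently many more 1s and then 0s forever, $F$ meets every datum and so includes every later belief state. Therefore $F$ contains an eventually 0 stream. No such stream lies in $F'$, so $z=z_{L_k}$ exists. For $m\ge n$, put

$$L(m)=\{w\in L_k: w\text{ agrees with }z\text{ on }[n,m)\}.$$

So long as only 1s are fed after stage $n$, the belief state remains $L_0$, the set $F'$ remains a lower set, and the level just above $F'$ at stage $m$ is $L(m)$. The last assertion follows by induction, because $z$ is the first eventually 0 stream in each $L(m)$.

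Choose $m\ge n$ such that $z$ is 0 from $m$ on and $F'$ misses $[m,0]$. Feed 1s on $[n,m)$ and 0s thereafter. Then $B_{m+1}=L(m+1)$, and by accretion $B_q=L(q)$ for all $q>m$. Since the agent projects this stream, there is a $q$ such that all members of $L(q)$ are 0 from $q$ on.

Now return to stage $n$. Choose $m'\ge q$ such that $F'$ misses $[m',0]$. Feed 1s on $[n,m')$ and then a single 0. The new belief state is $L(m'+1)\subseteq L(q)$, and $L(m'+1)\cup L_0$ is a lower set. It consists of settled worlds, with both constant values occurring. So it includes all later belief states on binary data, and the agent fails when the data alternate from then on. ⊣

## 0.12 Appendix III: Limitations of the Minimal Operator

Three facts follow directly from definition 3.

- **(a)** For $N\le n$, the set $B_N\cup\dots\cup B_n$ is a lower set at stage $n$, and the worlds outside it are ordered as they were at stage $N$.
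- **(b)** A lower set that meets the datum remains a lower set and includes the new belief state.
- **(c)** Worlds tied at a stage were tied at all earlier stages.

**Proof of proposition 4.** Suppose that the agent projects the eventually periodic binary streams. Feed 0s until she is convinced of $0^\infty$, at stage $N$. Then feed 1s until she is convinced of $1^\infty$, at stage $n$. The set $F=B_N\cup\dots\cup B_n$ is finite by (c), is a lower set by (a), and meets every later binary datum. By (b), it includes all later belief states. She therefore fails when the data continue with a periodic stream that is not a finite variant of any member of $F$. ⊣

**Proof of proposition 5.** Suppose for reductio that there is a $c$ such that, for every $e\in G^2$, some member of $B_\infty(e)$ differs from $e$ at no more than $c$ positions.

Feed 0s until the agent is convinced of $0^\infty$, at stage $N$, and let $H=B_N$. Further 0s do not change the ordering. In this proof, "level" refers to that ordering. Call a level $L$ *sticky* if there is a $p$ such that, for every $q>p$, some eventually 0 member of $L$ is 1 throughout $[p,q)$. The level $H$ is not sticky.

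For $a\ge N$, let $W_a$ be the union of the belief states held on $0^a1^\infty$ from stage $a$ on. By (c), each of these belief states lies in one level. They are eventually constant, so $W_a$ meets only finitely many levels. We claim that it meets a sticky one.

For $k>a$, let $e_k=0^a1^{k-a}0^\infty\in G^2$. For all sufficiently large $k$, fact (a) shows that $W_a$ is a lower set at stage $k$ on $e_k$. It includes $H$, so it meets all the subsequent data. By (b), $B_\infty(e_k)\subseteq W_a$. Choose $w_k\in W_a$ such that the set $\Delta_k$ of positions where $w_k$ differs from $e_k$ has at most $c$ elements. Each $w_k$ is eventually 0.

Pass to an infinite set of indices $k$ for which the $w_k$ lie in a single level. By compactness, pass to a further subsequence along which each position is either eventually in $\Delta_k$ or eventually outside it. At most $c$ positions are of the first kind. Let $p\ge a$ exceed them all. For each $q>p$ and all sufficiently large $k$ in the subsequence, $w_k$ is 1 throughout $[p,q)$. So the level is sticky, which proves the claim.

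Let $L$ be the lowest sticky level, with witness $p$, and let $a=\max(N,p)$. Run the agent on $0^a1^\infty$. By the claim, there is a least $m\ge a$ such that $B_{m+1}$ lies in a sticky level. By (a), the members of sticky levels are still ordered at stage $m$ as they were at stage $a$. Since $L$ meets $[m,1]$, it follows that

$$B_{m+1}=L\cap[m,1].$$

By stickiness and accretion, $B_q$ contains an eventually 0 world for every $q>m$. So the agent does not project $0^a1^\infty\in G^2$. Contradiction. ⊣
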